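# Partial hyperplane activation at any distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial hyperplane activation (PHA) produces valid generalized intersection cuts from $O(n^2k)$ points and rays, where $n$ is the dimension and $k$ is the number of activated hyperplanes. Its validity was proved by Kazachkov, Nadarajah, Balas and Margot for a procedure that stays one pivot from the apex of the initial cone. We prove a validity theorem without this restriction, for every convex cut-generating set: any set that separates the initial from the final intersection points in a certain graph yields valid cuts. In general position, this graph has degree at most $n$. Hence any nonfinal point can be replaced at a net cost of at most $n-2$ elements, whatever the value of $k$. We obtain distance $d$ collections that lose no cut when another hyperplane is activated, and whose size has the optimal exponent of $n$. At distance 1 we reduce $O(n^2k)$ to the optimal $n(n-1)$ while keeping every PHA cut. On a family of instances, our procedure closes the integrality gap with $O(n^3)$ points, whereas PHA on the given rows closes almost none of it and full activation needs exponentially many points.

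## 1 Introduction

A standard intersection cut (SIC) [1] uses only the constraints in one cobasis of the linear relaxation. The generalized intersection cuts (GICs) of Balas and Margot [4] bring in the remaining constraints, at the price of a cut-generating linear program that can be exponentially large. This paper asks which small parts of that construction still guarantee valid cuts.

Let $P\subseteq\mathbb R^n$ be the linear relaxation of a mixed-integer set $P_I$, and let $\bar C$ be a basis cone at a vertex $\bar x$ of $P$. Let $S$ be a closed convex set whose interior contains $\bar x$ and misses $P_I$. *Full activation* adds $k$ valid inequalities to $\bar C$ and intersects the edges of the resulting polyhedron with $\operatorname{bd}S$. A collection of such points and rays is *proper* if every inequality that it satisfies and $\bar x$ violates is valid for $P_I$.

Kazachkov, Nadarajah, Balas and Margot [8, Theorem 5] proved that a distance 1 procedure, PHA$_1$, gives a proper collection. Its size is $O(n^2k)$. Because every hyperplane is activated on $\bar C$ itself, the procedure never computes a point determined jointly by two activated hyperplanes, and a later activation can add weaker points. Those authors remark that higher-distance procedures can be defined, and activating hyperplanes in pairs is suggested in [11]. No validity theorem or size bound for such procedures is given in [8], which also asks for methods that reach *final* points, those lying in $P$, more directly.

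Our main result, Theorem 4, gives a validity criterion at every distance. We connect all points and rays that ever appear during full activation into a *history graph*. We then prove that every set meeting all paths from the initial to the final elements is proper. No assumption on degeneracy, boundedness or the shape of $S$ is needed.

In general position, which an arbitrarily small relaxation of the hyperplanes ensures, the graph has degree at most $n$ and can be explored locally. Any $M$ replacements of nonfinal elements then leave a proper collection of size at most $n+(n-2)M$, and continuing leads to the cuts of full activation (Theorem 8).

The criterion also gives a hierarchy (Theorem 10). At distance $d$, it separates every point with at most $d$ nonzero nonbasic coordinates that full activation separates. Activating another hyperplane never loses a cut. Under a random order of activation, the expected size is $O(n^{d+1}k^{\lfloor d/2\rfloor})$, which is linear in $k$ for $d=2,3$. For PHA$_1$ itself, with or without tilting, a separate argument shows that at most $n(n-1)$ elements of the output already form a proper collection (Theorem 11). This number and the exponent $d+1$ are optimal (Proposition 12). Proposition 13 gives an exponential advantage over both earlier activation schemes.

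Several other lines of work are related. When $S$ comes from an explicit disjunction, GICs correspond to lift-and-project cuts [3], and the $\mathcal V$-polyhedral cuts of Balas and Kazachkov [2] attain the disjunctive bound after solving one linear program per term. We claim no advantage over these methods for disjunctions with few terms. Our procedure accesses $S$ only by intersecting it with lines, so it also applies when $S$ is curved or has exponentially many facets. Cone decomposition [12] and intersection disjunctions [15] treat that setting by other means.

Refining an outer approximation one vertex at a time goes back at least to the collapsing polytopes of Falk and Hoffman [7], and a partial double description method appears in [10]. The history graph is inspired by the history structures of incremental geometric algorithms [5]. Our parity argument is in the spirit of cycle-space proofs of boundary connectivity [14].

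Section 2 defines the history graph, and Section 3 proves the main theorem and gives the algorithm. Sections 4 and 5 treat distance $d$ and distance 1. Section 6 contains the lower bounds and the comparison of strength.

## 2 Full hyperplane activation and its history

We work in the nonbasic space, so that $\bar x=0$ and $\bar C=\mathbb R^n_+$, with $n\ge2$. For $t=1,\dots,k$, let $a_t^\top x\le b_t$ be valid for $P$, and let $H_t$ be its hyperplane. Then $b_t\ge0$. Let $C_t$ be the part of $\bar C$ satisfying the first $t$ inequalities.

A *point-ray collection* consists of a finite set $\mathcal P\subseteq\bar C\cap\operatorname{bd}S$ and a finite set $\mathcal R\subseteq\bar C$ of nonzero recession directions of $S$. Its *cuts* are the inequalities $\alpha^\top x\ge1$ with

$$\alpha^\top p\ge1\quad(p\in\mathcal P),\qquad \alpha^\top r\ge0\quad(r\in\mathcal R).\tag{1}$$

It is *proper* if all its cuts are valid for $P_I$. This is the definition in [8], under the convention adopted there that cuts separate $\bar x$. By Farkas' lemma, the points satisfying all cuts of the collection form the set

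$$K=\operatorname{conv}(\mathcal P)+\operatorname{cone}(\mathcal P\cup\mathcal R).\tag{2}$$

All elements are nonnegative, so a point of $K$ in a face of $\bar C$ is a combination of elements in that face.

To treat points and rays alike, we use a standard projective map (see, e.g., [6]). Let $\Delta=\{y\ge0:\mathbf 1^\top y\le1\}$. Send a point $x\in\bar C$ to $x/(1+\mathbf 1^\top x)$ and a direction $r$ to $r/\mathbf 1^\top r$. The points and recession directions of $C_t$ then form the polytope

$$Q_t=\{y\in\Delta:h_1(y),\dots,h_t(y)\ge0\},\qquad h_t(y)=b_t(1-\mathbf 1^\top y)-a_t^\top y.$$

The points of $\bar C\cap\operatorname{int}S$ form a convex set $U$. It is relatively open in $\Delta$, contains $0$, and misses the facet $\mathbf 1^\top y=1$. Let $\chi$ be its indicator function.

**Definition 1.** Let $e\subseteq\Delta$ be a segment of positive length on a line $\ell$. An *exit* of $e$ is a pair $(p,\ell)$ with $p\in\operatorname{cl}(e\cap U)\setminus U$. A *node* is an exit of an edge of some $Q_t$. It is *initial* if it is an exit of an edge of $Q_0$, and *final* if it is an exit of an edge of $Q_k$.

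The point $p$ of a node represents either an intersection point on $\operatorname{bd}S$ or the direction of an unbounded edge that eventually stays in $\operatorname{int}S$. We therefore regard sets of nodes as point-ray collections. The initial nodes give the SIC, and the final nodes give the cuts of full activation.

**Lemma 2.** *The number of exits of $[y,z]$ is $\chi(y)+\chi(z)$ modulo 2. If a segment is divided into two segments, its exits are partitioned between them.*

*Proof.* The set $[y,z]\cap U$ is a relatively open interval. If it is empty, there are no exits. Otherwise there is one exit toward each endpoint outside $U$. For the second claim, the exits of the two parts together are those of the whole. A common exit would lie between two points of $U$, and hence in $U$. ∎

The exits of a polygon $G\subseteq\Delta$ are those of its edges. If the relative boundary $\partial G$ misses $U$, there are none. Otherwise every component of $\partial G\setminus U$ is a closed arc, possibly a single vertex, with one exit at each end. We call these two exits *partners* in $G$. Every exit of $G$ has exactly one partner in $G$.

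**Definition 3.** A *tile of step $t$* is a polygon $G\cap\{h_t\le0\}$, where $G$ is a two-dimensional face of $Q_{t-1}$ on which $h_t$ takes a negative value. The *history graph* $\Gamma$ joins two nodes when they are partners in some tile. A *separator* is a set of nodes meeting every path of $\Gamma$ from an initial node to a final node, including paths with a single node.

A tile is the part of a two-dimensional face removed by one activation. Each of its edges lies in an edge of $Q_{t-1}$ or $Q_t$, so its exits are indeed nodes.

## 3 Partial hyperplane activation by separators

We first show that separators are proper, and then show how to find small ones without building $\Gamma$. Table 1 collects the notation.

**Table 1.** Recurring notation.

| Symbol | Meaning |
|---|---|
| $C_t$, $Q_t$ | Relaxation after $t$ activations, and its projective image |
| $h_t$ | Slack of inequality $t$ in projective coordinates |
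| $U$, $\chi$ | Image of $\bar C\cap\operatorname{int}S$, and its indicator |
| $\Gamma$ | History graph |
| $K$ | Points satisfying all cuts of a collection |

### 3.1 Proper point-ray collections

As an example, take $n=3$ and $S=\{x:|x_1+x_2+x_3|\le9\}$. Activate $x_1+2x_2\le6$ and then $2x_1+x_2\le6$, and write each node as $(x_1,x_2)$. The initial nodes are $(0,0),(9,0),(0,9)$, and the final nodes are $(0,0),(0,3),(3,0),(2,2)$. The graph $\Gamma$ consists of the isolated node $(0,0)$, the path

$$(0,3),\ (0,9),\ (9,0),\ (6,0),\ (3,0),$$

and an edge from $(6,0)$ to $(2,2)$. Thus $\{(0,0),(0,9),(3,0),(2,2)\}$ is a separator, although it mixes different stages of the activation. The set $\{(0,0),(0,3),(3,0)\}$ is not a separator, and by (2) it has a cut that removes the point $(2,2,5)$.

**Theorem 4.** *Let $\mathcal V$ be a separator. Every cut $\alpha^\top x\ge1$ of $\mathcal V$ is valid for $C_k\setminus\operatorname{int}S$, and satisfies $\alpha^\top r\ge0$ for every recession direction $r$ of $C_k$. In particular, $\mathcal V$ is proper.*

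We prepare the proof with two lemmas. Fix a cut of $\mathcal V$ and put

$$f(y)=\alpha^\top y-(1-\mathbf 1^\top y),\qquad N=\{y:f(y)<0\}.$$

Then $0\in N$, and a point or ray violates its inequality in (1) exactly when its image lies in $N$. The theorem says that $Q_k\cap N\subseteq U$. Suppose instead that some $y^*\in Q_k\cap N$ lies outside $U$.

Let $X$ be the set of nodes reachable from an initial node by a path of $\Gamma$ whose nodes all have their points in $N$. Such paths avoid $\mathcal V$, so $X$ contains no final node. For a segment $e$, let $\omega(e)\in\mathbb Z_2$ be the number of its exits in $X$, modulo 2. Set $\omega=0$ on single points. By Lemma 2, $\omega$ is additive under subdivision. For a polygon $G$, write $\omega(\partial G)$ for the sum over its edges.

There is an affine function $g(y)=u^\top y-(1-\mathbf 1^\top y)$ with $g<0$ on $U$ and $g(y^*)\ge0$. If $y^*$ represents a direction, take $u=0$. If it represents a point $x^*$, choose $u$ with $u^\top x<1\le u^\top x^*$ for all $x\in\operatorname{int}S$. Define

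$$Q_t'=Q_t\cap\{g\le0\}.$$

Segments in $\{g=0\}$ have no exits. Every edge of $Q_k'$ lies in this hyperplane or in an edge of $Q_k$. Since $X$ has no final node,

$$\omega\text{ vanishes on every subsegment of an edge of }Q_k'.\tag{3}$$

**Lemma 5.** *If a two-dimensional face $G$ of some $Q_t'$ is contained in $N$, then $\omega(\partial G)=0$. If $t<k$ and $h_{t+1}$ takes a negative value on a two-dimensional face $G$ of $Q_t'$, the same holds for $G^-=G\cap\{h_{t+1}\le0\}$ whenever $G^-\subseteq N$.*

*Proof.* We start with the second claim. If $G\subseteq\{g=0\}$, there are no exits. Otherwise $G^-=T\cap\{g\le0\}$ for a tile $T$. As $U\subseteq\{g<0\}$, the polygons $T$ and $G^-$ have the same exits, and all their points lie in $N$. Hence $X$ contains both or neither of any two partners in $T$, and $\omega(\partial G^-)=0$.

We prove the first claim by downward induction on $t$. For $t=k$ it follows from (3). Let $t<k$. If $h_{t+1}\ge0$ on $G$, then $G$ is a face of $Q'_{t+1}$. Otherwise either $G=G^-$, or a chord divides $G$ into $G^-$ and a two-dimensional face $G^+$ of $Q'_{t+1}$. In the last case, $\omega(\partial G)=\omega(\partial G^-)+\omega(\partial G^+)=0$, because the chord is counted twice. ∎

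The *skeleton* of a polytope is the union of its vertices and edges. Let $\Sigma_t$ be the intersection of $N$ with the skeleton of $Q_t'$.

**Lemma 6.** *There are maps $\phi_t:\Sigma_t\to\mathbb Z_2$ such that $\phi_0=\chi$, $\phi_t=\phi_{t-1}$ on $\Sigma_t\cap\Sigma_{t-1}$, and*

$$\phi_t(y)+\phi_t(z)=\omega([y,z])\tag{4}$$

*whenever $y,z\in\Sigma_t$ lie on a common edge of $Q_t'$.*

*Proof.* For $t=0$, every exit of such a segment $[y,z]$ is an initial node with its point in $N$, so it belongs to $X$. Lemma 2 then gives (4).

Let $t\ge1$, and set $\phi_t=\phi_{t-1}$ on $\Sigma_t\cap\Sigma_{t-1}$. This covers all vertices of $Q_t'$ in $N$ and gives (4) on edges contained in old edges. Any other edge is a chord $e=G\cap\{h_t=0\}$ of a two-dimensional face $G$ of $Q'_{t-1}$ on which $h_t$ takes both signs. The relative interior of $e$ misses the old skeleton and all other edges.

If $e$ meets $N$, it has an endpoint $y\in N$. Define

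$$\phi_t(w)=\phi_{t-1}(y)+\omega([y,w])\qquad(w\in e\cap N).$$

Additivity gives (4) on $e$. It remains to check that this agrees with $\phi_{t-1}$ at the other endpoint $z$, when $z\in N$.

In that case the convex set $G\setminus N$ misses $e$. So one of the two polygons into which $e$ divides $G$ is contained in $N$. Call it $G^*$. It is either $G\cap\{h_t\le0\}$ or a face of $Q_t'$, and Lemma 5 gives $\omega(\partial G^*)=0$ in both cases. The rest of $\partial G^*$ is a path from $y$ to $z$ in $\Sigma_{t-1}$. Summing (4) for $t-1$ along this path yields $\phi_{t-1}(y)+\phi_{t-1}(z)=\omega(e)$, as required. ∎

*Proof of Theorem 4.* If a polytope meets $N$, then the part of its skeleton in $N$ contains a vertex and is connected. Indeed, from any of its points, a path in the skeleton along which $f$ does not increase leads to the face minimizing $f$, and that face has a connected skeleton.

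Consider the faces $Z_t=Q_t'\cap\{g=0\}$. Each meets $N$, since $[0,y^*]\subseteq Q_k\cap N$ and $g(0)<0\le g(y^*)$. Segments in $Z_t$ have no exits. By (4), $\phi_t$ therefore takes a single value $\gamma_t$ on the part of the skeleton of $Z_t$ in $N$.

We have $\gamma_0=0$, because $Z_0$ misses $U$. A vertex of $Z_t=Z_{t-1}\cap\{h_t\ge0\}$ lies in the skeleton of $Z_{t-1}$, so $\gamma_t=\gamma_{t-1}$. Thus $\gamma_k=0$.

On the other hand, $0$ is a vertex of every $Q_t'$, so $\phi_k(0)=\chi(0)=1$. By (3) and (4), $\phi_k$ is constant on the connected set $\Sigma_k$. This is a contradiction. ∎

The proof uses only that $Q_0\subseteq\Delta$ is a polytope containing $0$. Theorem 4 therefore also holds when activation starts from the cone generated by any proper collection, since that cone contains $P_I$ by (2).

### 3.2 Algorithm and size

The data are in *general position* if exactly $n-1$ of the functions $y_1,\dots,y_n,h_1,\dots,h_k$ vanish at the point of each node. We assume this here and in Section 4.

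An arbitrarily small relaxation achieves general position for all orders of the hyperplanes. First decrease the entries of the $a_t$ so that the matrix $A$ with these rows has no singular square submatrix. An element with support $R$ at which $n$ functions vanish is tight for a set $J$ of $|R|$ rows. It then cannot be a ray, and must be one of the finitely many points $A_{J,R}^{-1}b_J$. Multiplying $b$ by a suitable factor just above 1 moves all these points off $\operatorname{bd}S$. Both changes preserve validity for $P$.

Call the $n-1$ functions vanishing at a node $(p,\ell)$ its *cobasis*. Since $\ell$ is spanned by an edge that meets $U$, these functions are independent and their common zero set is $\ell$. If the node is an exit of an edge of $Q_t$, its cobasis contains no $h_s$ with $s>t$. The node is final exactly when $p\in Q_k$, because the functions outside its cobasis are then positive near $p$.

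**Lemma 7.** *Every node has at most $n$ neighbors in $\Gamma$, and an initial node has at most $n-1$. The cobases of adjacent nodes share at least $n-2$ functions.*

*Proof.* Let $\nu=(p,\ell)$ be an exit of a tile. The plane of the tile is spanned by a face that meets $U$, and it contains $\ell$. It is therefore obtained by dropping one function from the cobasis of $\nu$. This proves the last claim and leaves $n-1$ possible planes.

Distinct tiles in one plane belong to different steps. Their relative interiors are disjoint, because $h_t<0$ in the relative interior of a tile of step $t$, while $h_t\ge0$ on later tiles. Every tile with exit $\nu$ has an edge containing the points of $\ell\cap U$ near $p$. So each plane holds at most one such tile on each side of $\ell$.

Suppose a tile of step $t$ lies on the side where the dropped function is negative. The cobasis contains no $h_s$ with $s>t$, and the tile lies in $Q_{t-1}$. Hence the dropped function is $h_t$, the member of the cobasis activated last. This is possible in at most one plane, and in none if $\nu$ is initial. ∎

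The proof also shows how to compute neighbors. In each of the $n-1$ planes, clip a polygon successively by the hyperplanes to obtain the tiles. At most $n$ tiles have $\nu$ as an exit, and each has at most $k+3$ sides. Finding the partners of $\nu$ thus takes polynomially many arithmetic operations and $O(nk)$ intersections of lines with $\operatorname{int}S$.

> **Algorithm 1: Partial hyperplane activation by expansion**
>
> 1. Let $\mathcal V$ be the set of initial nodes, and let $\mathcal D=\emptyset$.
> 2. While $\mathcal V$ contains a nonfinal node and more work is allowed, choose any such node $\nu$ and *expand* it: move $\nu$ from $\mathcal V$ to $\mathcal D$, and add to $\mathcal V$ its neighbors outside $\mathcal D$.
> 3. Return $\mathcal V$.

A *round* expands every nonfinal node that is in $\mathcal V$ at its start.

**Theorem 8.** *For any choices in Algorithm 1, the collection after $M$ expansions is proper, admits the SIC, and has at most $n+(n-2)M$ elements. After $d$ rounds it has at most $n(n-1)^d$ elements. If not interrupted, the algorithm terminates with exactly the cuts of full activation.*

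*Proof.* The set $\mathcal D$ has no final node, so a path from an initial to a final node has a first node outside $\mathcal D$. That node is in $\mathcal V$. Hence $\mathcal V$ is a separator, and Theorem 4 applies. The same theorem with $k=0$ shows that every node satisfies the SIC.

A noninitial node in $\mathcal V$ already has a neighbor in $\mathcal D$. By Lemma 7, every expansion therefore removes one node and adds at most $n-1$. This gives both size bounds.

No node is expanded twice, so eventually $\mathcal V$ consists of final nodes. It then admits every cut of full activation, and by Theorem 4 it admits no others. ∎

The following rule steers the algorithm to a final point. In the nonbasic space, an objective minimized over $\bar C$ at $\bar x$ has $c\ge0$.

**Corollary 9.** *Let $c\ge0$, and let $z=\inf\{c^\top x:x\in C_k\setminus\operatorname{int}S\}$ be finite. Expand a cheapest point of $\mathcal V$ until a cheapest point is final. Then only points of cost at most $z$ are expanded, and the final point found has cost $z$. If $z>0$, then $c^\top x\ge z$ is a cut of the resulting collection.*

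*Proof.* Theorem 4 gives $C_k\setminus\operatorname{int}S\subseteq K$. By (2), $\mathcal V$ always contains a point of cost at most $z$. A final point has cost at least $z$, and every ray has nonnegative cost. ∎

## 4 Partial hyperplane activation at distance $d$

We next choose a separator with guarantees that do not depend on an objective. The *level* of a node is the number of functions $h_t$ in its cobasis. A node of level $j$ has exactly $j+1$ nonzero coordinates. For $d\ge1$, let $\mathcal V_d$ consist of

- the final nodes of level less than $d$, and
- the nodes of level $d$ that have a neighbor of level $d-1$.

For fixed $d$, it can be computed with polynomially many operations and line intersections, by enumerating the cobases of level less than $d$ and finding the neighbors of their nodes.

**Theorem 10.** *The collection $\mathcal V_d$ is proper and has the following properties.*

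1. *A point of $\bar C$ with at most $d$ nonzero coordinates is separated by a cut of $\mathcal V_d$ if and only if it is separated by a cut from full activation of all $k$ hyperplanes.*
2. *Appending a hyperplane to the list preserves every cut of $\mathcal V_d$.*
3. *If $d\ge\min\{k,n\}$, its cuts are those of full activation. If $d\le k$, they include all cuts from full activation of $H_1,\dots,H_d$.*
4. *We have $|\mathcal V_1|\le n(n-1)$. For fixed $d$, $|\mathcal V_d|=O(n^{d+1}k^{\lceil d/2\rceil})$. If general position holds for all orders, the expected size under a uniformly random order is $O(n^{d+1}k^{\lfloor d/2\rfloor})$.*

*Proof.* By Lemma 7, levels change by at most one along a path. If a path from an initial to a final node reaches level $d$, its first node of that level is in $\mathcal V_d$. Otherwise its last node is. So $\mathcal V_d$ is a separator.

*Part 1.* By Theorem 4, every cut of $\mathcal V_d$ is a cut of full activation. Conversely, suppose a point with at most $d$ nonzero coordinates satisfies all cuts of $\mathcal V_d$. Its representation in (2) uses only nodes of level less than $d$. These are final, so the point satisfies all cuts of full activation.

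*Part 2.* Compare the lists of lengths $k-1$ and $k$. A node that enters $\mathcal V_d$ is either final or an exit of a tile of step $k$. In both cases its point lies in $Q_{k-1}\setminus U$. By Theorem 4 for the shorter list, it satisfies every old cut.

*Part 3.* There are no nodes of level $n$, and nodes of level $k$ are final. So if $d\ge\min\{k,n\}$, then $\mathcal V_d$ is a separator consisting of final nodes. The second statement follows from the case $k=d$ and part 2.

*Part 4.* If an initial node $(p,\ell)$ is an exit of a tile of step $t$, then $h_t(p)<0$, so the node is not final. Each initial node therefore contributes either itself or at most $n-1$ neighbors to $\mathcal V_1$.

In general, $|\mathcal V_d|$ is at most $n+1$ times the number of nodes of level less than $d$. There are $n$ nodes of level 0. Fix a set of $j$ coordinates, with $2\le j\le d$, and let $F$ be the $j$-dimensional face of $\Delta$ on which the other coordinates vanish. We count the nodes with exactly this support. By the upper bound theorem [9], a polytope of fixed dimension at most $j$ with at most $m$ facets has $O(m^{\lfloor j/2\rfloor})$ edges.

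A node whose last cobasis member is $h_t$ is an exit of an edge of $F\cap Q_t\cap\{h_t=0\}$. This polytope has dimension at most $j-1$ and $O(t)$ facets. Summing over $t$ gives $O(k^{\lceil j/2\rceil})$ nodes.

For a random order we use backwards analysis [13]. Condition on the set of the first $t$ hyperplanes. The edges of $F\cap Q_t$ have $O(t^{\lfloor j/2\rfloor})$ exits. Each exit of level $j-1$ has the last of these hyperplanes in its cobasis with probability $(j-1)/t$. Summing over $t$ gives $O(k^{\lfloor j/2\rfloor})$ nodes in expectation. There are $O(n^d)$ supports, which completes both bounds. ∎

## 5 Distance 1 activation with tilted hyperplanes

PHA$_1$ skips some nodes of level 1, so we compare with its output directly. General position is not assumed in this section. We consider runs that start from the initial collection, as in Algorithms 2 and 3 of [8].

Let $\psi(w)=\inf\{\lambda>0:w/\lambda\in S\}$ be the gauge of $S$. An element of a collection is determined by its direction $w$, and its constraint in (1) is $\alpha^\top w\ge\psi(w)$. The directions along which $H_t$ is crossed inside $\operatorname{int}S$ form the convex set

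$$W_t=\{w\ge0:a_t^\top w>b_t\psi(w)\}.$$

In these terms, PHA$_1$ activates $H_t$ by *cutting* some of the rays $e_i\in W_t$. For each such ray, it deletes elements that originate from that ray and violate inequality $t$. For every $e_j\notin W_t$, it then adds an element originating from ray $i$. The direction $w_t^{ij}$ of this element is the first point outside $W_t$ on the segment from $e_i$ to $e_j$.

Without tilting, all rays in $W_t$ are cut. The tilting rule of [8, Section 4] allows fewer, provided that a ray, once cut, is cut again whenever it lies in a later $W_t$.

**Theorem 11.** *Consider any such run that cuts $k_r$ distinct rays. From its output, keep only the initial elements of the uncut rays and, for each cut ray, the elements added the last time it was cut. This subcollection is proper, admits every cut of the full output, and has at most*

$$n+(n-2)k_r\le n(n-1)$$

*elements.*

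*Proof.* The kept elements are never deleted, so they form a subset of the output, and removing constraints from (1) loses no cut. Their number is at most $(n-k_r)+k_r(n-1)$.

Suppose a cut $\alpha^\top x\ge1$ of the subcollection is violated by $x^*\in P\setminus\operatorname{int}S$. Choose $u$ with $u^\top w\le\psi(w)$ for all $w$ and $u^\top x^*\ge1$. Call a direction $w$ *bad* if $\alpha^\top w<\psi(w)$. No kept element is bad, and every $w$ with $(u-\alpha)^\top w>0$ is bad.

Form a graph on the indices $i$ with $e_i$ bad, joining $i$ and $j$ when the whole segment $[e_i,e_j]$ is bad. Since $(u-\alpha)^\top x^*>0$, the set $I=\{i:u_i>\alpha_i\}$ is a nonempty clique. Let $O$ be the component containing it.

Every ray $i\in O$ was cut, since otherwise $e_i$ would be kept. Let $t(i)$ be the last time it was cut. By the tilting rule, $t(i)$ is also the largest $t$ with $e_i\in W_t$. Put $t=\max_{i\in O}t(i)$. If adjacent $i,j\in O$ had $t(i)=t>t(j)$, then $w_t^{ij}$ would be both kept and bad. Hence $t(i)=t$ throughout $O$.

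The cone $\{w\ge0:a_t^\top w\le b_t\,u^\top w\}$ contains $x^*$. It therefore has an extreme ray $w$ with $(u-\alpha)^\top w>0$ and $\mathbf 1^\top w=1$. This vector has at most two nonzero coordinates, one of which belongs to some $i\in I$. Moreover, $w\notin W_t$ and $e_i\in W_t$. Thus $w\in(e_i,e_j]$ for some $j\ne i$.

Convexity of $W_t$ gives $e_j\notin W_t$, so $w_t^{ij}$ is kept and lies in $[e_i,w]$. But $u-\alpha$ is positive on this whole segment. So $w_t^{ij}$ is bad, a contradiction. ∎

The last hyperplane cutting each ray can be found first, with $O(nk)$ comparisons. The subcollection then takes $O(n^2)$ line intersections, and the other elements of the output need never be computed.

## 6 Size and strength of the collections

### 6.1 Lower bounds on size

The next bounds apply to every proper collection in $\bar C$, however it is constructed.

**Proposition 12.**

1. *For every $k_r\le n$, there is an instance in which the rows of $P$ remove the initial points of $k_r$ rays, and every proper collection with no element on these rays has at least $n+(n-2)k_r$ elements.*
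2. *For $1\le d<n$, there is an instance in general position with $k=d+1$ in which every proper collection satisfying part 1 of Theorem 10 has at least $\lfloor n/(d+1)\rfloor^{d+1}$ elements.*

*Proof.* In both instances, the only integer variable is the basic variable $(\mathbf 1^\top x+L)/(2L)$, and $S=\{x:|\mathbf 1^\top x|\le L\}$ is its split. Collections have no rays, and $P_I$ contains $P\cap\{\mathbf 1^\top x=L\}$. We apply (2) to one face of $\bar C$ at a time.

*Part 1.* Let $L=3$, with rows $x_i\le2$ for $i\le k_r$. For $j>k_r$, the point $3e_j$ requires an element with support $\{j\}$. For $i\le k_r<j$, the point $2e_i+e_j$ requires one with support $\{i,j\}$. For $i<j\le k_r$, the points $2e_i+e_j$ and $e_i+2e_j$ require two with support $\{i,j\}$. The total is

$$(n-k_r)+k_r(n-k_r)+k_r(k_r-1)=n+(n-2)k_r.$$

*Part 2.* Let $L=2d+1$. Divide the coordinates into $d+1$ nearly equal blocks, and bound each block sum by 2. A point with at least as many tight rows as nonzero coordinates has an even coordinate sum, so general position holds.

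Every final point has a nonzero coordinate in every block. Full activation therefore separates all points with at most $d$ nonzero coordinates, and the given collection can contain no such point. Each choice of one coordinate per block spans a face containing a point of $P_I$. The collection must then have an element with exactly that support. ∎

### 6.2 Strength of the cuts

The *gap closed* by a collection is the fraction of the difference between the integer and linear optimal values that is recovered by adding all its cuts to $P$.

**Proposition 13.** *For every $m\ge3$ and $\varepsilon>0$, there is an instance with $n=2m+1$ and a simple split $S$ such that:*

1. *Algorithm 1, with the rule of Corollary 9, closes the whole gap with at most $n^3/2$ points.*
2. *PHA$_1$ applied to the rows of $P$, in any order and with any admissible tilting, closes at most $\varepsilon$ of the gap.*
3. *Full activation of any subset of the rows either closes at most $\varepsilon$ of the gap or produces at least $2^m$ points.*

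*Proof.* Take an integer $L\ge m^2\max\{1,1/\varepsilon\}$. The nonbasic variables are $x_0$ and $x_j,x_j'$ for $1\le j\le m$. Write $\xi_j=x_j+x_j'$ and $\sigma=\sum_j\xi_j$. The rows are

$$H_1:\ \sigma+x_0\le L+\frac1{2L},\qquad H_t:\ \xi_{t-1}-\xi_t+\frac{2(\sigma-x_0)}L-2Lx_0\le1\quad(2\le t\le m).$$

The basic variable $(\sigma-x_0+L)/(2L)$ must be an integer. Its split is $S=\{|\sigma-x_0|\le L\}$, and $P_I=P\cap\operatorname{bd}S$. We minimize $x_0+x_m+L\sum_jx_j'$, so the linear optimum is 0.

On the *negative side* $\sigma-x_0=-L$, the cost is at least $L$. On the *positive side* $\sigma-x_0=L$, the rows become

$$x_0\le\frac1{4L},\qquad \xi_t\ge\xi_{t-1}+\theta,\qquad\text{where }\theta=1-2Lx_0\in[\tfrac12,1].$$

A feasible point there costs at least $\xi_m\ge L/m$. Define $x^*\in P_I$ by $x_0=0$, $x'=0$ and $x_j=L/m+j-(m+1)/2$. Its cost is $x_m^*<L/2$. Hence the integer optimum $z$ satisfies $L/m\le z<L/2$.

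*Part 1.* Every axis meets $\operatorname{bd}S$ at a point of $C_1$, and $C_1$ is bounded. So all nodes are points of $C_1$. To verify general position, we show that each has fewer tight rows than nonzero coordinates.

On the negative side, $x_0>0$ and the rows $H_2,\dots,H_m$ are slack, while $H_1$ is tight only if $\sigma>0$. On the positive side, $H_1$ is tight only if $x_0>0$, and $H_t$ with $t\ge2$ is tight only if $\xi_t>0$. Some nonzero $\xi_j$ is not accounted for in this way, since otherwise $\xi_j\le j-1$ for all $j$ and $\sigma<L$.

A node on the positive side is a vertex of $C_t\cap\{\sigma-x_0=L\}$ for some $1\le t\le m$. At such a vertex, $x_jx_j'=0$ for each $j$, and $(\xi,x_0)$ is a vertex of the corresponding polytope in these variables. For fixed $x_0$, this polytope is the simplex

$$\sigma=L+x_0,\qquad \xi_1\ge0,\qquad \xi_j\ge\xi_{j-1}+\theta\ \ (2\le j\le t),\qquad \xi_j\ge0\ \ (j>t).$$

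Its $m$ vertices each leave one inequality slack and depend affinely on $x_0$. As $L\ge m^2$, their nonzero coordinates are at least $1/2$. So a vertex $(\xi,x_0)$ has $x_0\in\{0,1/(4L)\}$, and there are at most $2m$ of them for each $t$.

A node with some $x_j'>0$ therefore costs at least $L/2>z$, and at most $2m^2$ nodes have cost at most $z$. By Corollary 9 and Theorem 8, the gap is closed with at most $n+2m^2(n-2)\le n^3/2$ points.

*A criterion for parts 2 and 3.* Suppose the set $K$ of a proper collection contains a point $q$ with $q_0=0$, $\sigma(q)=L$ and cost at most $m-2$. It also contains $Le_0\in P_I$, and hence $(1-1/L)q+e_0$. This last point satisfies all rows and costs at most $m-1$. The gap closed is then at most $m(m-1)/L\le\varepsilon$.

*Part 2.* By Theorem 11 and (2), $x^*$ is a convex combination of elements in the face $x_0=0$, $x'=0$. Each is an initial point, or has two nonzero coordinates and satisfies $x_t=x_{t-1}+1$ for some $t\ge2$. Its coordinate $x_m$ is therefore in $\{0,1,(L+1)/2,L-1,L\}$. Since $x_m^*<L/2$, one of these elements has cost at most 1 and serves as $q$.

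*Part 3.* Suppose some $H_t$ with $t\ge2$ is omitted. Set $x_0=0$ and $x'=0$. Put $x_j=j-1$ for $1\le j<t-1$ and $x_j=j-t$ for $j\ge t$, and choose $x_{t-1}$ so that $\sigma=L$. This point lies on $\operatorname{bd}S$, satisfies all activated rows, and costs $m-t\le m-2$. By Theorem 4 it lies in $K$ and serves as $q$.

If none of these rows is omitted, exchange the values of $x_j$ and $x_j'$ in $x^*$ for any set of indices $j$. Each of the resulting $2^m$ points lies on $\operatorname{bd}S$ and on $n-1$ independent tight constraints, so each is an intersection point. ∎

### 6.3 Summary

Every separator of the history graph is a proper collection, so activation can be carried to different depths in different directions without risking validity. This gives collections whose size is independent of the number of hyperplanes, and a hierarchy in which further activations never lose a cut.

We do not claim that a single expansion preserves every cut, or that the cut sets of $\mathcal V_d$ are nested in $d$. Proposition 13 compares activation schemes on the given rows, and does not cover inequalities aggregated by solving a linear program. We have not tested the procedures computationally.
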